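# Time-Uniform Generalization Bounds for Heavy-Tailed SDEs with Optimal Dimension Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dupuis and Şimşekli (2024) bounded the generalization error of gradient dynamics driven by $\alpha$-stable noise in terms of the integrated squared gradient. Their bound grows with the time horizon, carries a factor $d^{1-\alpha/2}$, and depends on an unverified hypothesis about the law of the process. We remove that hypothesis and their density regularity conditions, make the bound uniform in time, and lower the factor to $d^{1/\alpha-1/2}$, which we prove optimal. Giving more weight to the latest gradients removes the dimension altogether. These results follow from one inequality, which controls generalization by the error made in forecasting the total drift. It also yields a single-run bound with a sharp leading constant, and a finite bound for convex problems whose gradients have infinite variance. Finally, we disprove the logarithmic Sobolev inequality that had been proposed as a route to time-uniformity.

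## 1. Introduction

Let $\mu_z$ be a distribution on a data space $\mathcal Z$, let $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$, and let $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ be a loss. The generalization gap of a parameter $w$ is
$$G_S(w):=\mathbb E_{z\sim\mu_z}\ell(w,z)-\frac1n\sum_{i=1}^n\ell(w,z_i).$$
Training uses a surrogate $f$, with empirical risk $\widehat F_S:=\frac1n\sum_i f(\cdot,z_i)$. We study
$$dW_t=-\nabla\widehat F_S(W_t)\,dt-\eta W_t\,dt+\sigma\,dL^\alpha_t,\tag{1}$$
where $\eta,\sigma>0$ and $L^\alpha$ is an isotropic $\alpha$-stable process. Write $U$ for the randomness of the algorithm, $\rho_T^S$ for the law of $W_T$ given $S$, and $G_S(T):=\mathbb E_U G_S(W_T)$.

Our starting point is the main theorem of Dupuis and Şimşekli [1, Theorem 4.4]. For $1<\alpha<2$, it gives, with probability at least $1-\zeta$,
$$G_S(T)\le 2s\sqrt{\frac{K_{\alpha,d}}{n\sigma^\alpha}I(T,S)+\frac{\log(3/\zeta)+\Lambda}{n}},\qquad I(T,S):=\int_0^T\mathbb E_U\|\nabla\widehat F_S(W_t)\|^2dt.\tag{2}$$
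Here $s$ is the subgaussian constant of $\ell$, $\Lambda$ is an initial relative entropy, and $K_{\alpha,d}\asymp d^{1-\alpha/2}R^{\alpha-2}$. The radius $R$ comes from their Assumption 4.3, which compares a nonlocal Fisher information of $\rho^S_t$ with the usual one, uniformly in $t$ and $S$. They leave open both the estimation of $R$ and a time-uniform version of (2).

**Related work.** For Brownian noise, Mou et al. [2] proved a bound with exponentially discounted gradients. The time-uniform variant in [1, Theorem 4.5] keeps $R$ and integrates the gradient against a squared density ratio. Later time-uniform results for Markov algorithms need a modified logarithmic Sobolev inequality [3], or control of the Gibbs potential of an invariant law [4].

Stability [5] and Rényi privacy [6] give rates $1/n$ in expectation for stable noise, under worst-case conditions on the effect of one sample. Both have dimension-dependent constants. The pure-jump result of [6] again contains $d^{1-\alpha/2}R^{\alpha-2}$, and it assumes a fractional Poincaré inequality to become time-uniform. Our bounds, like (2), depend instead on the empirical risk along the dynamics.

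Several ingredients of our proofs have precedents. Bounding entropy by the energy of a drift is classical [7]. Eldan, Mikulincer and Zhai [8, Lemma 2] spread martingale increments over the remaining time before applying Girsanov's theorem. Our Lemma 4.2 is a pathwise form of that construction for arbitrary adapted forecasts, and it is also related to shifted composition [9]. Conditioning on a subordinator follows [10, 11], and freezing the dynamics shortly before the terminal time is in the spirit of [12].

**Contributions.** We assume only that $\ell$ is subgaussian and $f$ is smooth, and we allow any data-independent initialization.

- For $T\ge 1/(M\sqrt d)$, where $M$ is the smoothness constant, we prove
$$G_S(T)\lesssim s\sqrt{\frac{(\eta+M\sqrt d)^{2/\alpha-1}}{n\sigma^2}\int_0^Te^{-\eta(T-t)}\,\mathbb E_U\|\nabla\widehat F_S(W_t)\|^2dt+\frac{\log(3/\zeta)}n}.$$
This holds for every $\alpha\in(0,2]$. For $\alpha\in(1,2)$, the exponent of $d$ is optimal.
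- For $\alpha>1$, a weight with an integrable singularity at $t=T$ gives a time-uniform bound containing neither $d$ nor $M$. Its dependence on $\eta$ and $\sigma$ is optimal.
- We bound the gap of a single run by a quantity observed on that run, with no moment condition on the gradients. We also treat convex problems, such as least squares, for which $I(T,S)=\infty$.
- We show that the functional inequality assumed in [1, Appendix E] fails for every constant.

Proofs are given in the appendix.

## 2. Technical Background

### 2.1 Lévy processes and subordination

Let $\alpha\in(0,2]$ and $p:=2/\alpha$. We normalize the noise by $\mathbb Ee^{i\xi\cdot L_t^\alpha}=e^{-t\|\xi\|^\alpha}$. Let $\tau$ be a subordinator with $\mathbb Ee^{-\lambda\tau_t}=e^{-t\lambda^{\alpha/2}}$, and let $\beta$ be an independent standard Brownian motion in $\mathbb R^d$. Fix $T>0$. For $r\in[0,T]$, set
$$V(r):=2\sigma^2\int_{(T-r,T]}e^{-2\eta(T-t)}d\tau_t,\qquad \bar V:=V(T),\qquad m(r):=\frac{1-e^{-\alpha\eta r}}{\alpha\eta}.$$
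The process $V$ has independent increments, and for $r'\le r$,
$$\mathbb Ee^{-\lambda(V(r)-V(r'))}=\exp\big(-(2\sigma^2\lambda)^{\alpha/2}(m(r)-m(r'))\big).\tag{3}$$
Taking $\lambda=\|\xi\|^2/2$ shows that the process $N_t:=\beta_{\bar V-V(T-t)}$ has the law of $\sigma\int_0^te^{-\eta(T-u)}dL^\alpha_u$. We may therefore realize (1) through $X_t:=e^{-\eta(T-t)}W_t$, which solves
$$X_t=X_0+\int_0^tb(u,X_u)\,du+N_t,\qquad b(t,x):=-e^{-\eta(T-t)}\nabla\widehat F_S(e^{\eta(T-t)}x).\tag{4}$$
Thus $U=(W_0,\tau,\beta)$. Given $\tau$, the quantity $V(r)$ is the variance per coordinate of the noise received during the last $r$ units of time. With $b_r:=-e^{-\eta r}\nabla\widehat F_S(W_{T-r})$, we have
$$W_T=X_0+A+\beta_{\bar V},\qquad A:=\int_0^Tb_r\,dr.$$

### 2.2 PAC-Bayesian bounds

**Theorem 2.1** ([1, Theorem 2.1]). *Under Assumption 3.1 below, for any data-independent prior $\pi'$, with probability at least $1-\zeta$ over $S$,*
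$$G_S(T)\le2s\sqrt{\frac{\mathrm{KL}(\rho_T^S\|\pi')+\log(3/\zeta)}n}.$$

## 3. Main Assumptions

The following are Assumptions 3.1 and 3.2 of [1]. They are in force throughout.

**Assumption 3.1.** For all $w$ and $\lambda\in\mathbb R$, $\mathbb E_z e^{\lambda(\ell(w,z)-\mathbb E_{z'}\ell(w,z'))}\le e^{\lambda^2s^2/2}$. The loss is integrable under $\rho_T^S\otimes\mu_z$.

**Assumption 3.2.** For every $z$, the map $\nabla f(\cdot,z)$ is $M$-Lipschitz.

The initial point $W_0$ is independent of $(S,\tau,\beta)$, and it may be deterministic. Since $b(t,\cdot)$ is $M$-Lipschitz, equation (4) has a unique solution for each noise path.

Our prior $\pi_T$ is the law of $X_0+\beta_{\bar V}$, that is, the law of $W_T$ when $f=0$. We write $\pi$ for the invariant law of (1) when $f=0$.

## 4. Generalization Bounds via Drift Forecasts

### 4.1 A general bound

Given $\tau$, we reveal $\beta$ progressively and try to predict $A$. We index this procedure by the variance $v$ that remains to be revealed.

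**Definition 4.1.** A *forecast* is a jointly measurable function $\widehat A(v)\in\mathbb R^d$ of $(v,S,U)$ with two properties. It vanishes for $v>\bar V$, and, given $(S,W_0,\tau)$, the process $u\mapsto\widehat A(\bar V-u)$ is progressively measurable for the filtration of $\beta$. Its *cost* is
$$\mathcal Q:=\int_0^\infty\frac{\|A-\widehat A(v)\|^2}{v^2}\,dv=\frac{\|A\|^2}{\bar V}+\int_0^{\bar V}\frac{\|A-\widehat A(v)\|^2}{v^2}\,dv.$$

**Lemma 4.2.** *Fix $S$ and a forecast with $\mathcal Q<\infty$ almost surely. For every measurable $\phi$ and every $\theta\in(0,1)$,*
$$\mathbb E_U\exp\Big(\theta\phi(W_T)-\frac{\theta\,\mathcal Q}{2(1-\theta)}\Big)\le\Big(\int e^\phi\,d\pi_T\Big)^\theta.\tag{5}$$
*Consequently, every forecast satisfies $\mathrm{KL}(\rho_T^S\|\pi_T)\le\frac12\mathbb E_U\mathcal Q$.*

A first consequence concerns individual runs.

**Theorem 4.3.** *Fix a forecast with $\mathcal Q<\infty$ almost surely. With probability at least $1-\zeta$ over $(S,U)$,*
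$$G_S(W_T)\le\frac s{\sqrt n}\left(\sqrt{\mathcal Q}+1+\sqrt{2\log\frac{(\sqrt{\mathcal Q}+2)^2}\zeta}\right).$$

The simplest choice is the *running forecast* $\widehat A(v)=\int_0^T\mathbf 1\{V(r)\ge v\}\,b_r\,dr$, which is the drift accumulated so far. For $\alpha>1$, Fubini's theorem gives its cost as
$$\mathcal Q=\int_0^T\!\!\int_0^T\frac{b_r\cdot b_{r'}}{V(r\vee r')}\,dr\,dr'.\tag{6}$$
This integral converges absolutely almost surely. Indeed, $b_r$ is bounded along each path, and $\mathbb E\int_0^T r\,V(r)^{-1}dr<\infty$ when $p<2$, by (7) below.

Formula (6) involves only the gradients of one run and the subordinator used to generate its noise. Unlike $I(T,S)$, it benefits from cancellation between gradients at different times.

### 4.2 Time-uniform bounds in terms of gradient norms

For $\delta\ge0$, define
$$J_\delta(T,S):=\int_0^Te^{-\eta r}\Big(\eta+\frac1{r\vee\delta}\Big)^{2/\alpha-1}\,\mathbb E_U\|\nabla\widehat F_S(W_{T-r})\|^2\,dr.$$
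Our main result is the following.

**Theorem 4.4.** *Let $\alpha\in(0,2]$. There is a constant $C_\alpha$ depending only on $\alpha$, with $C_\alpha\le141$ for $\alpha\ge1$, such that for every $S$ and every $\delta\in[0,\min(T,1/M)]$,*
$$\mathrm{KL}(\rho_T^S\|\pi_T)\le C_\alpha\Big(\frac{J_\delta(T,S)}{\sigma^2}+dM^2\delta^2\Big).$$
*Hence, with probability at least $1-\zeta$ over $S$, for all such $\delta$,*
$$G_S(T)\le2s\sqrt{\frac{C_\alpha J_\delta(T,S)}{n\sigma^2}+\frac{C_\alpha dM^2\delta^2+\log(3/\zeta)}n}.$$

The main difficulty is that the two factors in (6) are dependent, because a jump changes both the variance and all later gradients. We separate them by a Schur test with random weights. On the last $\delta$ units of time, we use smoothness to forecast the drift in advance.

Two choices of $\delta$ are of particular interest.

**Corollary 4.5.** *With probability at least $1-\zeta$ over $S$, the following hold.*

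*(a) If $T\ge1/(M\sqrt d)$, then*
$$G_S(T)\le2s\sqrt{\frac{C_\alpha(\eta+M\sqrt d)^{2/\alpha-1}}{n\sigma^2}\int_0^Te^{-\eta(T-t)}\,\mathbb E_U\|\nabla\widehat F_S(W_t)\|^2dt+\frac{C_\alpha+\log(3/\zeta)}n}.$$

*(b) If $\alpha>1$ and $\mathbb E_U\|\nabla\widehat F_S(W_t)\|^2\le g^2$ for all $t\le T$, then*
$$G_S(T)\le2s\sqrt{\frac{141\,(1+\Gamma(2-2/\alpha))\,g^2}{n\,\sigma^2\eta^{2-2/\alpha}}+\frac{\log(3/\zeta)}n}.$$

**Remark.** The model of [1] also allows an independent Brownian term in (1). Lemma 4.2, Theorems 4.3 and 4.4, and Corollary 4.5 hold unchanged in that case. One includes this term in the prior and conditions on its path together with $W_0$.

### 4.3 Gradients with infinite variance

If $\widehat F_S$ is quadratic with nonzero Hessian and $\alpha<2$, then $\nabla\widehat F_S(W_t)$ has infinite variance for all $t>0$. Thus $I(T,S)=\infty$. A better forecast still gives a finite bound.

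**Theorem 4.6.** *Let $\alpha\in(0,2]$. Suppose that $\widehat F_S$ is $C^2$ and that $0\preceq\nabla^2\widehat F_S\preceq H_S$ everywhere, for some matrix $H_S$. Let $w^\circ$ solve (1) from $W_0$ with the noise removed. Then*
$$\mathrm{KL}(\rho_T^S\|\pi_T)\le\frac{\Gamma(1+2/\alpha)}{2\sigma^2m(T)^{2/\alpha}}\,\mathbb E\|w_T^\circ-e^{-\eta T}W_0\|^2+\frac{20}\alpha\log\det\Big(\mathrm{Id}+\frac{H_S}{2\alpha\eta}\Big).$$

Theorem 2.1 turns this into a generalization bound. For deterministic $W_0$, the right-hand side stays bounded as $T\to\infty$, since $w_T^\circ$ converges to the regularized empirical minimizer.

## 5. Quantitative Analysis

**Sharpness.** Our lower bounds concern the generalization gap itself, so they apply to any method of proof.

**Proposition 5.1.** *Fix $\alpha\in(0,2]$, $n$, and $\eta,\sigma,T,g>0$. For each $d$ there are a problem with linear $f$ and $W_0=0$, and a forecast, such that as $d\to\infty$,*
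$$\frac{\sqrt n}sG_S(W_T)-\sqrt{\mathcal Q}\ \Rightarrow\ \mathcal N(0,1).$$
*Moreover, in probability,*
$$\|\nabla\widehat F_S\|\to g,\qquad\frac{\sqrt n}sG_S(T)\to\frac{g\,(1-e^{-\eta T})}{\sigma\eta\,m(T)^{1/\alpha}}\,\mathbb E(2\tau_1)^{-1/2}.$$

Taking $g$ large shows that the coefficient of $\sqrt{\mathcal Q}$ in Theorem 4.3 cannot be lowered. For $T\ge1/\eta$, the last limit has order $g\eta^{1/\alpha-1}/\sigma$. This matches Corollary 4.5(b) up to a factor depending only on $\alpha$.

**Dependence on the dimension.** For a bounded time weight, the factor $d^{1/\alpha-1/2}$ is necessary.

**Theorem 5.2.** *Let $1<\alpha<2$. There is $\delta_0=\delta_0(\alpha,\eta)>0$ with the following property. For all $n$, $d$, $\delta\le\delta_0$ and $T\ge2\delta$, there is a problem on $\mathbb R^{d+1}$ with $M=2$ and deterministic $W_0$ such that, with probability at least $1-8/d$,*
$$G_S(T)\ge\frac{s\,\delta\sqrt d}{20n},\qquad I(T,S)\le3\sigma^2d\,\delta^{1+2/\alpha}.$$
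*The same holds with $W_0\sim\pi$ and $T=\delta$.*

To see the consequence, fix $n,\eta,\sigma,T$ and $B>0$. Suppose that
$$G_S(T)\le s\sqrt{(K_d\,I(T,S)+B)/n}$$
holds with probability at least $1/2$ for all problems in dimension $d$ with $M=2$. Take $\delta=20\sqrt{n(B+1)/d}$ with $d$ large. On the event of Theorem 5.2, we have $nG_S(T)^2/s^2\ge B+1$. Hence $K_{d+1}I(T,S)\ge1$ for some $S$ in that event, and
$$K_{d+1}\ge\frac{\delta^{1-2/\alpha}}{1200\,\sigma^2n(B+1)}=\frac{c(\alpha,n,B)}{\sigma^2}\,d^{1/\alpha-1/2}.$$
The exponent in Corollary 4.5(a) is therefore optimal. If $K_d$ must not depend on $T$, as in (2), the same conclusion holds for stationary initialization.

**Comparison with existing works.** The quantitative analysis of [1] treats $R$ as independent of $d$. Under that convention, Corollary 4.5(a) divides the exponent $1-\alpha/2$ by $\alpha$. Equivalently, it proves a discounted form of (2), up to constants, with the explicit value
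$$R=\sigma\sqrt d\,(\eta+M\sqrt d)^{-1/\alpha},$$
whether or not their Assumption 4.3 holds. If a particular problem satisfies that assumption with a much larger $R$, the coefficient in (2) can be smaller than ours.

**The logarithmic Sobolev route.** Appendix E of [1] states a time-uniform bound conditionally on a logarithmic Sobolev inequality for $\pi$ with reversed Bregman divergence. That inequality is false. Let $D(a,a'):=a\log(a/a')-a+a'$.

**Proposition 5.3.** *For $\alpha<2$, there is no finite $C$ such that every smooth function $u$ that is bounded above, bounded away from zero, and normalized by $\int u\,d\pi=1$ satisfies*
$$\int u\log u\,d\pi\le C\iint D(u(x),u(x+z))\,\frac{dz}{\|z\|^{d+\alpha}}\,\pi(dx).$$

## 6. Conclusion

Smoothness and subgaussianity suffice for time-uniform gradient-norm bounds under stable noise. For $1<\alpha<2$, a bounded time weight costs a factor of exact order $d^{1/\alpha-1/2}$, and a singular weight avoids this cost. We have not optimized $C_\alpha$. Our lower bounds are sharp for fixed $n$ as $d\to\infty$, and the best joint dependence on $n$ and $d$ remains open.

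---

**Organization of the appendix.** Appendix A collects facts about the subordinator. Appendix B proves the results of Section 4, and Appendix C proves those of Section 5.

## A. Technical background

For $q>0$, we have $x^{-q}=\Gamma(q)^{-1}\int_0^\infty\lambda^{q-1}e^{-\lambda x}d\lambda$. This gives
$$\mathbb E\tau_1^{-1}=\Gamma(1+p),\qquad\mathbb E\tau_1^{-2}=\tfrac12\Gamma(1+2p).$$
Since $\tau_1$ also has a finite moment of some positive order, $\log\tau_1$ is integrable.

Put $\kappa:=\Gamma(1+p)/(2\sigma^2)$. For $0<r'\le r\le T$,
$$\mathbb E\frac1{V(r)}=\frac\kappa{m(r)^p},\qquad\mathbb E\frac{V(r')}{V(r)^2}=\frac{\kappa\,m(r')}{m(r)^{p+1}},\qquad\mathbb E\log\frac{V(r)}{V(r')}=p\log\frac{m(r)}{m(r')}.\tag{7}$$
The first and third identities hold because $V(r)$ has the law of $2\sigma^2m(r)^p\tau_1$, by (3). For the second, differentiating (3) and using independent increments gives
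$$\mathbb E\big[V(r')e^{-\lambda V(r)}\big]=\frac{m(r')}{m(r)}\,\mathbb E\big[V(r)e^{-\lambda V(r)}\big].$$
We then integrate against $\lambda\,d\lambda$.

Finally, for fixed $S$, the variable $X_{T-r}$ is a function of $W_0$, $\beta$ and $\tau|_{[0,T-r]}$. Therefore
$$X_{T-r}\ \text{is independent of}\ (V(r'))_{r'\le r}.\tag{8}$$

## B. Proofs of the main theorems

### B.1 Proof of Lemma 4.2

Condition on $(W_0,\tau)$. For $v>0$, define
$$a(v):=\frac{A-\widehat A(v)}v,\qquad y(v):=\int_v^\infty\frac{a(x)}x\,dx,\qquad h:=y-a.$$
Then $\int_0^\infty\|a\|^2=\mathcal Q$, and Cauchy–Schwarz gives $\|y(v)\|\le\sqrt{\mathcal Q/v}$. The terms containing $A$ cancel in $h$:
$$h(v)=\frac{\widehat A(v)}v-\int_v^\infty\frac{\widehat A(x)}{x^2}\,dx.$$
So $h$ vanishes beyond $\bar V$, and $u\mapsto h(\bar V-u)$ is progressively measurable.

For almost every $v$, we have the classical identities for the Hardy operator,
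$$(vy)'=h,\qquad(v\|y\|^2)'=\|h\|^2-\|a\|^2.$$
Also $y(v)=A/v$ for $v\ge\bar V$, and $vy(v)\to0$ as $v\to0$. Integrating both identities over $(\epsilon,\infty)$ and letting $\epsilon\to0$ yields
$$\int_0^{\bar V}h(v)\,dv=A,\qquad q:=\int_0^{\bar V}\|h(v)\|^2dv\le\mathcal Q.$$

Set $\mathcal M:=\int_0^{\bar V}h(\bar V-u)\cdot d\beta_u$ and $Z:=e^{-\mathcal M-q/2}$. Apply Girsanov's theorem to the drift $h(\bar V-\cdot)$, stopped when its energy reaches $k$. On $\{q<k\}$ the stopping has no effect, so
$$\mathbb E\big[Ze^{\phi(W_T)}\mathbf 1\{q<k\}\,\big|\,W_0,\tau\big]\le\mathbb E\big[e^{\phi(X_0+\beta_{\bar V})}\,\big|\,W_0,\tau\big].$$
Letting $k\to\infty$ and averaging gives $\mathbb E_U[Ze^{\phi(W_T)}]\le\int e^\phi d\pi_T$.

Let $\lambda=\theta/(1-\theta)$. The stochastic exponential $Z':=e^{\lambda\mathcal M-\lambda^2q/2}$ has mean at most one, and
$$\big(Ze^{\phi(W_T)}\big)^\theta(Z')^{1-\theta}=\exp\Big(\theta\phi(W_T)-\frac{\theta q}{2(1-\theta)}\Big).$$
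Hölder's inequality and $q\le\mathcal Q$ prove (5).

For the entropy bound, we may assume $\mathbb E_U\mathcal Q<\infty$. For bounded $\phi$, Jensen's inequality in (5) gives
$$\mathbb E_U\phi(W_T)-\log\int e^\phi d\pi_T\le\frac{\mathbb E_U\mathcal Q}{2(1-\theta)}.$$
Let $\theta\to0$ and use the Donsker–Varadhan formula. ∎

### B.2 Proof of Theorem 4.3

Write $Y:=\sqrt n\,G_S(W_T)/s$ and fix $k,x>0$. Apply (5) with $\phi=(k+x)\sqrt n\,G_S/s$ and $\theta=x/(k+x)$. Assumption 3.1 gives $\mathbb E_S\int e^\phi d\pi_T\le e^{(k+x)^2/2}$. By concavity of $t\mapsto t^\theta$,
$$\mathbb E_{S,U}\exp\Big(xY-\frac{x\mathcal Q}{2k}\Big)\le e^{x(k+x)/2}.$$
Markov's inequality then gives
$$\mathbb P(Y>k+x,\ \mathcal Q\le k^2)\le e^{-x^2/2}.$$
Take $x_k=\sqrt{2\log(k(k+1)/\zeta)}$ for each integer $k\ge1$. The corresponding probabilities sum to at most $\zeta$. Outside the union of these events, choose $k=\lfloor\sqrt{\mathcal Q}\rfloor+1$. ∎

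### B.3 Separating the gradients from the variance

Write $\bar r:=(\eta+1/r)^{-1}$. We will use
$$m(r)\ge\frac r{1+\alpha\eta r}\ge\frac{\bar r}2,\qquad\int_0^re^{-\eta u}du\le\min(r,1/\eta)\le2\bar r.\tag{9}$$

**Lemma B.1.** *Let $c_r\ge0$ be a measurable process such that each $c_r$ is independent of $(V(r'))_{r'\le r}$. Then*
$$\mathbb E\int_0^T\!\!\int_0^T\frac{c_rc_{r'}}{V(r\vee r')}\,dr\,dr'\le2^{p+1}(4p+1)\,\kappa\int_0^Te^{\eta r}\,\bar r^{\,1-p}\,\mathbb Ec_r^2\,dr.$$

*Proof.* Let $w(r):=2^{-p-1}e^{-\eta r}\bar r^{\,p-1}$. Since $p\ge1$ and $\bar r$ increases with $r$, (9) gives $\int_0^rw\le m(r)^p$. By the layer-cake formula, $\int\varphi w\le\int\varphi\,d(m^p)$ for every nonincreasing $\varphi\ge0$. Taking $\varphi=m^{1/2-p}\mathbf 1_{(0,r]}$, and then $\varphi=(m\vee m(r))^{-p-1/2}$, we get
$$\int_0^rw\,m^{1/2-p}\le2p\,m(r)^{1/2},\qquad\int_r^Tw\,m^{-p-1/2}\le(2p+1)\,m(r)^{-1/2}.\tag{10}$$

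For $r'<r$, put $\vartheta:=\frac{w(r')}{w(r)}\big(\frac{m(r)}{m(r')}\big)^{p+1/2}$. Young's inequality gives
$$\frac{2c_rc_{r'}}{V(r)}\le\vartheta\,c_r^2\,\frac{V(r')}{V(r)^2}+\frac{c_{r'}^2}{\vartheta\,V(r')}.$$
In each term on the right, the factor involving $c$ is independent of the factor involving $V$. By (7), the expectation of the right-hand side equals
$$\kappa\,\frac{\mathbb Ec_r^2}{w(r)}\cdot\frac{w(r')\,m(r')^{1/2-p}}{m(r)^{1/2}}+\kappa\,\frac{\mathbb Ec_{r'}^2}{w(r')}\cdot\frac{w(r)\,m(r')^{1/2}}{m(r)^{p+1/2}}.$$
Integrate over $r'<r$, doing the $r'$ integral first in the first term and the $r$ integral first in the second. By (10), the total is at most $(4p+1)\kappa\int_0^T\mathbb Ec_r^2/w(r)\,dr$. ∎

### B.4 The frozen forecast

For $0<v\le\bar V$, let $X^v$ solve (4) with $N$ replaced by
$$N^v_t:=\beta_{\bar V-\max(V(T-t),\,v)},$$
and set $A^v:=\int_0^Tb(t,X^v_t)\,dt$. This uses $\beta$ only up to time $\bar V-v$, so $A^v\mathbf 1\{v\le\bar V\}$ is a forecast.

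Given $(W_0,\tau)$, the process $\widetilde N:=N-N^v$ is a square-integrable martingale, and
$$\operatorname{Cov}(\widetilde N_{T-r}\mid W_0,\tau)=(v-V(r))_+\,\mathrm{Id}.\tag{11}$$
Let $\varrho(v):=\mathrm{Leb}\{r\in[0,T]:V(r)<v\}$. Before time $T-\varrho(v)$, we have $\widetilde N=0$ and $X=X^v$. Grönwall's lemma gives
$$\|A-A^v\|\le Me^{M\varrho(v)}\int_0^{\varrho(v)}\|\widetilde N_{T-r}\|\,dr.$$
By Cauchy–Schwarz and (11), whenever $M\varrho(v)\le1$,
$$\mathbb E\big[\|A-A^v\|^2\mid\tau\big]\le e^2dM^2\varrho(v)^2\,v.\tag{12}$$

### B.5 Proofs of Theorem 4.4 and Corollary 4.5

Fix $S$. Put $\gamma(r):=\mathbb E_U\|\nabla\widehat F_S(W_{T-r})\|^2$ and $\varepsilon:=e^2dM^2\delta^2$. Split the drift as
$$A=A_1+A_2,\qquad A_1:=\int_\delta^Tb_r\,dr,\qquad A_2:=\int_0^\delta b_r\,dr.$$
We forecast the two parts by
$$\widehat A_1(v):=\int_\delta^T\mathbf 1\{V(r)\ge v\}\,b_r\,dr,\qquad\widehat A_2(v):=\mathbf 1\{v\le V(\delta)\}\int_{T-\delta}^Tb(t,X_t^v)\,dt.$$
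Let $\mathcal Q_i:=\int_0^\infty\|A_i-\widehat A_i(v)\|^2v^{-2}dv$. The forecast $\widehat A_1+\widehat A_2$ has cost at most $2\mathcal Q_1+2\mathcal Q_2$. By Lemma 4.2,
$$\mathrm{KL}(\rho^S_T\|\pi_T)\le\mathbb E\mathcal Q_1+\mathbb E\mathcal Q_2.$$

*Step 1: the early drift.* Let $c_r:=\|b_r\|\mathbf 1\{r>\delta\}$. Then $\|A_1-\widehat A_1(v)\|\le\int_0^T c_r\mathbf 1\{V(r)<v\}\,dr$. By Tonelli's theorem, $\mathcal Q_1$ is at most the double integral in Lemma B.1. That lemma applies by (8), so
$$\mathbb E\mathcal Q_1\le2^{p+1}(4p+1)\,\kappa\int_\delta^Te^{-\eta r}\,\bar r^{\,1-p}\gamma(r)\,dr.$$
If $\delta=0$, then $\mathcal Q_2=0$. In Steps 2 and 3 we assume $\delta>0$.

*Step 2: the part of $\mathcal Q_2$ with $v\le V(\delta)$.* Here $\varrho(v)\le\delta\le1/M$ and $A_2-\widehat A_2(v)=A-A^v$. Also $\varrho(v)^2=\int_0^\delta2r\,\mathbf 1\{V(r)<v\}\,dr$. By (12) and (7), this part has expectation at most
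$$e^2dM^2\int_0^\delta2r\,\mathbb E\log\frac{V(\delta)}{V(r)}\,dr\le e^2dM^2p\int_0^\delta2r\log\frac\delta r\,dr=\frac{p\varepsilon}2.$$
We used $m(\delta)/m(r)\le\delta/r$, which follows from concavity.

*Step 3: the part with $v>V(\delta)$.* This part equals $\|A_2\|^2/V(\delta)$. Let $A_*:=\widehat A_2(V(\delta))$. It is the drift along the noiseless flow started from $X_{T-\delta}$, so it is independent of $V(\delta)$ by (8). By (12),
$$\mathbb E\frac{\|A_2-A_*\|^2}{V(\delta)}\le\varepsilon.$$

Set $\mu:=\mathbb E[1/V(\delta)]$, $\xi:=1/(\mu V(\delta))$ and
$$\chi:=1+\mathbb E\xi^2=1+\frac{\Gamma(1+2p)}{2\,\Gamma(1+p)^2}.$$
Cauchy–Schwarz gives
$$1=(\mathbb E\xi)^2\le\mathbb E\frac\xi{1+\xi}\cdot\mathbb E[\xi(1+\xi)]\le\chi\,\mathbb E\min(1,\xi).$$
By independence, it follows that
$$\frac\mu\chi\,\mathbb E\|A_*\|^2\le\mathbb E\Big[\min\Big(\mu,\frac1{V(\delta)}\Big)\|A_*\|^2\Big]\le2\mu\,\mathbb E\|A_2\|^2+2\varepsilon.$$
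Therefore
$$\mathbb E\frac{\|A_2\|^2}{V(\delta)}\le2\mu\,\mathbb E\|A_*\|^2+2\varepsilon\le4\chi\mu\,\mathbb E\|A_2\|^2+(4\chi+2)\varepsilon.$$
Finally, Cauchy–Schwarz, (7) and (9) give
$$\mu\,\mathbb E\|A_2\|^2\le\frac{\kappa}{m(\delta)^p}\cdot2\bar\delta\int_0^\delta e^{-\eta r}\gamma(r)\,dr\le2^{p+1}\kappa\,\bar\delta^{\,1-p}\int_0^\delta e^{-\eta r}\gamma(r)\,dr.$$

*Conclusion.* Adding the three steps proves the entropy bound with
$$C_\alpha=\max\Big\{2^p\,\Gamma(1+p)\max(4p+1,4\chi),\ e^2\big(4\chi+2+\tfrac p2\big)\Big\}.$$
The constant $\chi$ increases with $p$, because $\Gamma'/\Gamma$ is increasing, and it equals $4$ at $p=2$. Hence $C_\alpha\le\max(128,19e^2)\le141$ for $\alpha\ge1$. Theorem 2.1 gives the generalization bound.

For Corollary 4.5(a), take $\delta=1/(M\sqrt d)$. For (b), take $\delta=0$. Since $0\le p-1<1$,
$$J_0\le g^2\int_0^\infty e^{-\eta r}(\eta^{p-1}+r^{1-p})\,dr=g^2\eta^{p-2}\big(1+\Gamma(2-p)\big).\qquad∎$$

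### B.6 Proof of Theorem 4.6

We use the frozen forecast. Condition on $(W_0,\tau)$ and fix $v\le\bar V$. Averaging the Hessian along segments gives
$$X_t-X^v_t=-\int_0^tH_u(X_u-X_u^v)\,du+\widetilde N_t,\qquad0\preceq H_u\preceq H_S.$$
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $H_S$, and let $P$ project onto the eigenvectors indexed by a set $E$. Put $O:=(\mathrm{Id}-P)\widetilde N$ and $Y:=X-X^v-O$. Then
$$dY_t=-H_t(Y_t+O_t)\,dt+P\,d\widetilde N_t,\qquad-2Y_t\cdot H_t(Y_t+O_t)\le\tfrac12\,O_t\cdot H_SO_t.$$
By the Grönwall and Doob inequalities, $\sup_t\|Y_t\|$ is conditionally square-integrable. Itô's formula and (11) therefore give
$$\mathbb E\big[\|Y_T\|^2\mid W_0,\tau\big]\le|E|\,v+\frac12\sum_{i\notin E}\lambda_i\int_0^T(v-V(r))_+\,dr.$$
We have $A-A^v=Y_T-P\widetilde N_T$. Choosing the best $E$, we obtain
$$\mathbb E\big[\|A-A^v\|^2\mid\tau\big]\le v\sum_i\min\Big\{4,\ \lambda_i\int_0^T\Big(1-\frac{V(r)}v\Big)_+dr\Big\}.\tag{13}$$

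Let $\omega(y):=-\log(1-e^{-y})$ and $x_i:=\lambda_i/(2\alpha\eta)$. By (7), $\mathbb E\log(\bar V/V(r))\le p\,\omega(\alpha\eta r)$. We also have
$$\int_0^\infty\omega=\frac{\pi^2}6,\qquad\int_0^\infty(e^{\omega/2}-1)=2\log2<2.$$
The second identity and Jensen's inequality give $\frac1y\int_0^y\omega\le2\log(1+2/y)$ for all $y>0$.

The integral in (13) is at most $\varrho(v)$. So the contribution of an eigenvalue $\lambda_i>0$ to $\mathbb E\int_0^{\bar V}\|A-A^v\|^2v^{-2}dv$ is at most
$$\mathbb E\int_0^{\bar V}\min(4,\lambda_i\varrho(v))\,\frac{dv}v=\lambda_i\int_0^{T\wedge(4/\lambda_i)}\mathbb E\log\frac{\bar V}{V(r)}\,dr\le8p\log(1+x_i).$$
At $v=\bar V$, we use $1-t\le\log(1/t)$ and Jensen's inequality in (13):
$$\mathbb E\frac{\|A-A^{\bar V}\|^2}{\bar V}\le\sum_i\min\Big(4,\frac{\pi^2}3p\,x_i\Big)\le6p\sum_i\log(1+x_i).$$
Finally, $A^{\bar V}=w_T^\circ-e^{-\eta T}W_0$ is independent of $\bar V$. Hence
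$$\mathbb E\mathcal Q\le\frac{2\kappa}{m(T)^p}\,\mathbb E\|A^{\bar V}\|^2+20p\sum_i\log(1+x_i),$$
and Lemma 4.2 concludes the proof. ∎

## C. Omitted proofs of Section 5

In C.1 and C.2, $z$ is uniform on $\{-1,1\}^d$ and $\bar z$ is the sample mean. The variables $n\bar z_j^2$ are independent, with mean $1$ and variance at most $2$. By Chebyshev's inequality, $n\|\bar z\|^2/d\to1$ in probability, and
$$\mathbb P\big(\|\bar z\|^2<d/(2n)\big)\le8/d.\tag{14}$$
For any map $\varphi$ with $\|\varphi(w)\|\le1$, the loss $\ell(w,z)=s(\sqrt d-z\cdot\varphi(w))$ is nonnegative and satisfies Assumption 3.1. Its gap is $G_S(w)=s\,\bar z\cdot\varphi(w)$.

### C.1 Proof of Proposition 5.1

Take $\varphi(w)=w/\|w\|$, with $\varphi(0)=0$, and $f(w,z)=-g\sqrt{n/d}\;z\cdot w$. Let $u:=\sqrt{n/d}\,\bar z$ and $a:=g(1-e^{-\eta T})/\eta$. Then $\|u\|\to1$ in probability, $\|\nabla\widehat F_S\|=g\|u\|$, and $A=au$. The forecast $A\mathbf 1\{v\le\bar V\}$ has cost $\mathcal Q=a^2\|u\|^2/\bar V$.

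Write $W_T=au+\sqrt{\bar V}\xi$, where $\xi$ is a standard Gaussian vector independent of $(S,\bar V)$. Let $\xi_1$ be its coordinate along $u$, and $\xi_\perp$ its orthogonal part. Then
$$\frac{\sqrt n}sG_S(W_T)=\|u\|\,(\sqrt{\mathcal Q}+\xi_1)\,\frac{\sqrt d}{\sqrt{(\sqrt{\mathcal Q}+\xi_1)^2+\|\xi_\perp\|^2}}.$$
The last factor tends to $1$ in probability, which proves the Gaussian limit.

For $d\ge4$, we have $\mathbb E[d/\|\xi_\perp\|^2]=d/(d-3)$. The displayed expression is therefore bounded in $L^2(U)$, uniformly over $d\ge4$ and $\|u\|\le2$. By uniform integrability, $\sqrt n\,G_S(T)/s\to a\,\mathbb E\bar V^{-1/2}$ in probability. This is the stated limit. ∎

### C.2 Proof of Theorem 5.2

The construction uses a rapidly oscillating loss, which is switched on shortly before $T$. An extra coordinate $w_0$ serves as a clock.

Let $k:=\sigma^{-1}\delta^{-1/\alpha}$. Choose a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ below $e^{-\eta(T-\delta)}$ and $0$ above $e^{-\eta(T-2\delta)}$. For a large parameter $\Xi$, set
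$$\varphi(w)=d^{-1/2}(\sin kw_j)_{j=1}^d,\qquad f(w,z)=-k^{-2}\,\psi(w_0/\Xi)\sum_{j=1}^dz_j\sin(kw_j),$$
and start from $W_0=(\Xi,0,\dots,0)$.

All first and second derivatives of $f$ that involve $w_0$ are uniformly $O(1/\Xi)$. The remaining Hessian block has norm at most $1$. So $f$ is $2$-smooth for large $\Xi$.

Let $\Xi\to\infty$ with the noise fixed. The clock coordinate divided by $\Xi$ tends to $e^{-\eta t}$, uniformly on $[0,T]$. By Grönwall's lemma, $k$ times the $j$-th coordinate tends to the solution of
$$dY_t=-\eta Y_t\,dt+\bar z_j\psi_t\cos(Y_t)\,dt+\delta^{-1/\alpha}dL^{\alpha,j}_t,\qquad Y_0=0,$$
where $\psi_t:=\psi(e^{-\eta t})$. Note that $\psi_t=0$ for $t\le T-2\delta$ and $\psi_t=1$ for $t\ge T-\delta$.

By bounded convergence, $G_S(T)$ and $I(T,S)$ converge for each of the finitely many datasets. It is therefore enough to prove strictly stronger inequalities for their limits, which we denote by the same symbols. The gradient satisfies
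$$I(T,S)\le2\delta k^{-2}\|\bar z\|^2\le2\sigma^2d\,\delta^{1+p}.$$

For the gap, let $Y^\circ$ solve the same equation with $\bar z_j=0$. Then $|Y_t-Y_t^\circ|\le2\delta$, and
$$\mathbb E\cos(xY^\circ_t)\ge\exp\big(-|x|^\alpha/(\alpha\eta\delta)\big)>0\qquad\text{for all }x.\tag{15}$$
With $r=T-t$, the function $e^{-m(r)/\delta}\sin(e^{-\eta r}y)$ solves the backward equation of $Y^\circ$. Itô's formula gives
$$\mathbb E\sin Y_T=\bar z_j\int_0^{2\delta}\psi_{T-r}\,e^{-m(r)/\delta}\,\nu_r\,dr,\qquad\nu_r:=e^{-\eta r}\,\mathbb E\big[\cos(Y_{T-r})\cos(e^{-\eta r}Y_{T-r})\big].$$
The product of cosines is $2$-Lipschitz, so replacing $Y$ by $Y^\circ$ costs at most $4\delta$. The product-to-sum formula and (15) then give, for $r\le2\delta$,
$$\nu_r\ge e^{-\eta r}\left(\frac12\exp\Big(-\frac{(2\eta\delta)^\alpha}{\alpha\eta\delta}\Big)-4\delta\right).$$
Since $\alpha>1$, this is at least $1/3$ when $\delta\le\delta_0(\alpha,\eta)$.

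For $r\le\delta$, we have $\psi_{T-r}=1$ and $m(r)\le\delta$. Hence $\bar z_j\,\mathbb E\sin Y_T\ge\bar z_j^2\,\delta/(3e)\ge\bar z_j^2\,\delta/9$. Summing over $j$ and using (14), we get, with probability at least $1-8/d$,
$$G_S(T)\ge\frac{s\,\delta\|\bar z\|^2}{9\sqrt d}\ge\frac{s\,\delta\sqrt d}{18n}.$$

For $W_0\sim\pi$ and $T=\delta$, take $\psi\equiv1$ and integrate over $r\le\delta$. Inequality (15) still holds, and the initial term in Itô's formula has mean zero by symmetry. The rest of the argument is unchanged. ∎

### C.3 Proof of Proposition 5.3

The law $\pi$ is isotropic $\alpha$-stable. Its density is smooth and satisfies $\pi(x)\asymp(1+\|x\|)^{-d-\alpha}$ [13]. Differentiating its representation as a Gaussian mixture shows that $\nabla\pi(x)$ is a constant times $x$ times the corresponding radial density in dimension $d+2$. Thus $\nabla\log\pi$ is bounded. Together, these facts give
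$$|\log\pi(x+z)-\log\pi(x)|\le C\log(1+\|z\|).\tag{16}$$

Let $u_y(x):=\pi(x-y)/\pi(x)$. By (16), this function is admissible. By Fatou's lemma,
$$\int u_y\log u_y\,d\pi=\int\pi(x)\log\frac{\pi(x)}{\pi(x+y)}\,dx\longrightarrow\infty\qquad\text{as }\|y\|\to\infty.$$

We show that the double integral stays bounded. With $t:=u_y(x+z)/u_y(x)$,
$$\pi(x)\,D(u_y(x),u_y(x+z))=\pi(x-y)\,(t-1-\log t).$$
By (16), $|\log t|\le2C\log(1+\|z\|)$, uniformly in $x$ and $y$. For $\|z\|\le1$, this gives $t-1-\log t=O(\|z\|^2)$, whose contribution is bounded uniformly in $y$. For $\|z\|>1$, the term $-1-\log t$ also has a uniformly bounded contribution.

It remains to treat the term $t$ for $\|z\|>1$. Let $j(z):=\|z\|^{-d-\alpha}\mathbf 1\{\|z\|>1\}$. One of $\|z\|$ and $\|x-z\|$ is at least $\|x\|/2$, so $\pi*j\le C'\pi$. The remaining contribution is therefore
$$\iint\pi(x)\,u_y(x+z)\,j(z)\,dz\,dx=\int u_y\,(\pi*j)\,dx\le C'.$$
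The entropy of $u_y$ diverges while the double integral stays bounded, so no finite constant exists. ∎
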